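# Symbolic Recovery of Quadratic Evolution Equations: Three Features Decide Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic recovery algorithm can single out the true partial differential equation (PDE) only if the observed solution satisfies no other equation in its search space. We characterize when this is the case for almost every evolution equation $u_t=\partial_x^nu+f(u,\dots,\partial_x^{n-1}u)$ with quadratic $f$, of any order $n\ge2$. A smooth solution on a connected open set determines the equation among all closed-form equations, of every order and size, if and only if $u_t$, $u_x$ and $u_{xx}$ are linearly independent. The set may be arbitrarily small, and no genericity or boundary condition is imposed on the solution. The proof classifies the solutions that satisfy an additional algebraic differential equation: they are the travelling waves and the functions $\alpha(t)+\beta(t)e^{kx}$ with $k$ in an explicit finite set. Consequently, one $3\times3$ determinant certifies uniqueness for all libraries at once.

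## 1 Introduction

Symbolic recovery infers a governing equation, including its structure, from samples of a solution [2, 17]. Scholl, Bacho, Boche and Kutyniok [18] asked when the solution determines the equation. They showed that $u_t=F(g)$ is unique in a vector space of right-hand sides exactly when no nonzero member of that space vanishes on the features $g=(u,u_x,\dots)$.

For a finite library this is a rank condition. For the infinite-dimensional spaces searched by symbolic regression, their main tool is a Jacobian criterion, which allows no more features than independent variables. For a function of $(t,x)$ it therefore cannot certify uniqueness even with the features $u,u_x,u_{xx}$. The question that remains is which solutions of a given PDE fail to identify it. The soliton of the Korteweg–de Vries (KdV) equation fails because it is a travelling wave [17, 18], and the next example shows a second mechanism.

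**Example 1.** Consider
$$u_t=u_{xx}+u_x^2+uu_x+u-u^2.\tag{1}$$
Its travelling waves also solve $u_t=-cu_x$. If $k^2+k=1$, then $u=\alpha(t)+\beta(t)e^{kx}$ solves (1) whenever $\alpha'=\alpha-\alpha^2$ and $\beta'=(k^2+1+(k-2)\alpha)\beta$. For these solutions any multiple of $u_{xx}-ku_x$ can be added to the equation.

Other solutions might satisfy a hidden relation of high order or degree, which no finite list of rank computations would reveal. We prove that this never happens, either for (1) or for a generic equation of this kind of any order.

### 1.1 Related Work

**Identifiability in symbolic recovery.** The criteria of [18] were extended to noisy data in [8]. He, Zhao and Zhong [9] study identification from one solution for linear evolution equations. Morina, Scholl and Holler [13] study reconstruction from measurement data. For ODEs, Shumaylov et al. [19] relate uniqueness to chaos and to analytic semi-invariants, and Pan and Bölcskei [16] give quantitative bounds. These works do not determine the non-identifying solutions of a nonlinear PDE.

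**Differential constraints.** Additional equations compatible with a PDE are studied as differential constraints or generalized conditional symmetries [5, 12]. They are usually sought with a prescribed order or form. The exponential solutions in Example 1 are instances of Galaktionov's invariant subspaces [6]. Classifications of special solutions within the class of travelling waves include [4, 7].

Our theorem is a nonlinear PDE counterpart of Jouanolou's theorem on generic vector fields without invariant algebraic curves [10], and of the theorem of Bernstein and Lunts on generic linear operators [1]. Kowalski [11] proves a related minimality theorem for the inviscid Burgers equation, which nevertheless has constraints of every order.

**Complex singularities.** Expansions along movable singular curves go back to the Painlevé test [22]. Solutions with logarithmic singularities, such as those of Lemma 1, were constructed by Tahara and Yamane [20]. Proposition 1 combines continuation across noncharacteristic boundaries, as in [21], with rescaling in the manner of [23]. The idea that monodromy obstructs additional differential equations comes from [24] and from parameterized differential Galois theory [3].

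### 1.2 Our Contributions

Write $u_j=\partial_x^ju$. We consider
$$u_t=F=u_n+f(u_0,\dots,u_{n-1}),\qquad n\ge2,\tag{2}$$
where $f$ is a polynomial of degree two in which $u_{n-1}^2$ has coefficient $1$. Any nonzero coefficients of $u_n$ and $u_{n-1}^2$ can be normalized in this way by scaling $t$ and $u$.

**Definition 1 (Closed form).** A real analytic function on a connected open set is *closed-form* if its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb R$.

These are the differentially algebraic functions. They include the algebraic, exponential, logarithmic, trigonometric, Bessel and elliptic functions, and the class is closed under arithmetic operations and composition.

Our hypotheses involve only the homogeneous quadratic part $q$ of $f$. With $\mathbf u=(u_0,\dots,u_{n-2})$, write
$$q=\sum_{i,j}q_{ij}u_iu_j=(u_{n-1}+b(\mathbf u))^2-\Delta(\mathbf u),\qquad q_{ij}=q_{ji},$$
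where $b$ is linear and $\Delta(y)=y^TDy$ with $D$ symmetric. Vectors in $\mathbb C^{n-1}$ are indexed from $0$. Put $e=(0,\dots,0,1)$ and
$$Ay=(y_1,\dots,y_{n-2},-b(y)),\qquad \chi(k,l)=\sum_{i,j}q_{ij}k^il^j,\qquad \chi(k)=\chi(k,k).$$

**Definition 2.** Equation (2) is *non-degenerate* if $\Delta(e)\ne0$ and

- for $n=2$: $\chi(0)\neq0$;
- for $n\ge3$: $A$ and $D$ are invertible, and the polynomials $\Delta(y)$ and $\Delta(Ay)$ are coprime.

It is *non-resonant* if

- the roots of $\chi(k)$ are simple and nonzero, and no ratio of two roots is a negative rational number;
- $\chi(k,(1-\theta)k+\theta l)\ne0$ whenever $k$ is a root, $l\ne k$ is a root or $0$, and $\theta\in\mathbb Q\cap(0,1]$.

For every $n$, almost every equation has both properties (Appendix B). For $n=2$ both follow from the first non-resonance condition, so (1) has them.

**Theorem 1 (Uniqueness).** *Let (2) be real, non-degenerate and non-resonant. Let $U\subset\mathbb R^2$ be open and connected, and let $u\in C^\infty(U)$ be a real solution. The following are equivalent.*

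1. *The functions $u_t,u_x,u_{xx}$ are linearly independent.*
2. *The function $u$ satisfies neither $u_t+cu_x=0$ for a constant $c$ nor $u_{xx}=ku_x$ for a root $k$ of $\chi$.*
3. *No other equation $u_t=\lambda u_n+\tilde f(u_0,\dots,u_{n-1})$ with $\deg\tilde f\le2$ is solved by $u$.*
4. *For every $N\ge n$, a closed-form function $G$ with $u_t=G(t,x,u_0,\dots,u_N)$ on $U$ equals $F$ on its whole domain.*

The main work is a classification over $\mathbb C$. Call a holomorphic solution *constrained* if $P(u_0,\dots,u_N)=0$ for some $N$ and some nonzero polynomial $P$.

**Theorem 2 (Classification).** *If (2) is non-degenerate, every constrained germ of a solution is a travelling wave $\psi(x-ct)$ or a finite sum $\sum_kP_k(t,x)e^{kx}$ with $P_k$ polynomial in $x$. If (2) is also non-resonant, every solution of the second kind equals $\alpha(t)+\beta(t)e^{kx}$ with $\chi(k)=0$.*

In particular, these equations have no other closed-form solutions.

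### 1.3 Outline

Section 2 studies the complex singularities of solutions. Section 3 proves Theorem 2, and Section 4 deduces Theorem 1. Section 5 gives the resulting test and shows that the hypotheses cannot be dropped. The appendices contain the Cauchy–Kovalevskaya theory we use and the proof of genericity.

## 2 Singularities of Solutions

In Sections 2 and 3 all variables are complex. With $w=u_{n-2}$ and $v=u_{n-1}$, equation (2) reads
$$v_x+v^2+B(\mathbf u)v+C(\mathbf u)=u_t,\qquad \deg B\le1,\quad \deg C\le2.\tag{3}$$

### 2.1 Logarithmic Singularities

Given a holomorphic function $\gamma(t)$, put $w=\gamma+\log\phi$ and $p=\phi_x=\phi v$. Then $\phi_{xx}=\phi(v_x+v^2)$. Where $p\ne0$ we take $(t,\phi)$ as independent variables. Equation (3) is then equivalent to the following system for $Z=(x,u_0,\dots,u_{n-3},p)$:
$$\partial_\phi x=\frac1p,\qquad \partial_\phi u_j=\frac{u_{j+1}}p,\qquad \partial_\phi p=-B+\frac\phi p\,(\partial_tu_0-u_1\partial_tx-C).\tag{4}$$
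Here $0\le j\le n-3$, and we substitute $u_{n-2}=\gamma+\log\phi$ and $u_{n-1}=p/\phi$.

The right-hand sides are polynomial in $\phi$ and at most quadratic in $\log\phi$, also for $n=2$. The substitution $\phi=\sigma^2\phi_1$ therefore gives a system whose coefficients are continuous for $0\le\sigma\le1$, and Appendix A applies.

A *datum* is a holomorphic germ $d=(s(t),y(t))$ with values in $\mathbb C\times\mathbb C^{n-1}$. We always write $c=s'$ and $h=y_{n-2}$.

**Lemma 1.** *Each datum $d$ defines a multivalued solution $u^d$ of (2), given by $\gamma=h$ and*
$$Z=(s,y_0,\dots,y_{n-3},1)+\sum_{j\ge1}\phi^jZ_j(t,L),\qquad L=\log\phi.\tag{5}$$
*It has the following properties.*

*(a) With $\phi$ and $L$ independent, the series converges to a bounded function on a domain $|\phi|(1+|L|)^2<\kappa$. The $Z_j$ are universal polynomials in $L,c,y$ and the derivatives of $c,y$. They contain $L$ and the undifferentiated $h$ only through $h+L$.*

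*(b) Suppose that a solution of (4) on $0<\phi\le\phi_1$, for any $\gamma$, extends continuously to $\phi=0$ with value $(s,y_0,\dots,y_{n-3},p_0)$, where $p_0\ne0$. Then it is $u^d$ with $h=\gamma+\log p_0$.*

*(c) For a polynomial $P(u_0,\dots,u_N)$, the condition $P[u^d]=0$ is equivalent to a system of polynomial differential equations with constant coefficients for $(c,y)$. The condition is preserved when a constant is added to $h$.*

*Proof.* Substitute $\phi=\sigma^2\phi_1$ and $\log\phi=L+2\log\sigma$ in (4), with independent parameters $\phi_1$ and $L$. Near the initial value in (5) the coefficients are $O(|\phi_1|(1+|L|)^2)$. Theorem A gives a bounded solution on $0\le\sigma\le1$, holomorphic in $(t,\phi_1,L)$. By uniqueness, its value at $\sigma=1$, evaluated at $\phi_1=\phi$ and $L=\log\phi$, solves (4).

The right-hand side carries a factor $\phi_1$. Each Taylor coefficient in $\phi_1$ is thus obtained from the earlier ones by ring operations, differentiation in $t$, and integration of polynomials in $\sigma$ and $\log\sigma$. Since $x$ enters only through $\partial_tx$, this proves (a).

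For (b), evaluate (5) at $\phi/p_0(t)$ and multiply its last component by $p_0$. The result solves (4) for the given $\gamma$ and has the given value at $\phi=0$, so uniqueness applies.

For (c), use $\partial_x=p(\partial_\phi+\phi^{-1}\partial_L)$. By Cauchy's estimates there is an $M$ such that $\phi^MP[u^d]=\sum_{j\ge0}\phi^jR_j(t,L)$ is bounded on a smaller domain of the same form. The $R_j$ are polynomials as in (a). For $L=\log\phi$ and $\phi\downarrow0$, the tail after the $j$-th term is $O(\phi^{j+1}|\log\phi|^{2j+2})$. Hence $P[u^d]=0$ if and only if every $R_j$ vanishes identically in $t$ and $L$. ∎

We say that a solution *has a logarithmic singularity* if one of its analytic continuations is a germ of some $u^d$.

### 2.2 Bounds in the Absence of Logarithmic Singularities

**Proposition 1.** *There are constants $K_j$, depending only on $j$ and the equation, with the following property. Let $u$ be a solution that is holomorphic near $\{|t|\le\rho\}\times\{0\}$, with $|\mathbf u|\le M$ on this disc. If $u$ has no logarithmic singularity, then*
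$$|u_j(0,0)|\le K_j(1+M+1/\rho)\qquad\text{for all }j\ge0.$$

*Proof.* We use maximum norms. Fix $K$ with $|Bv+C|\le\frac14|v|^2+K(1+|\mathbf u|^2)$, and fix $0<r_0\le\frac12$ with $32Kr_0^2\le1$. Let $R\in(0,r_0]$ be maximal such that $u$ extends holomorphically to the convex domain
$$\Omega=\{|t|/\rho+|x|/R<1\}.$$

*Step 1: an interior estimate.* For $\theta<1$, let $m(\theta)$ be the maximum of $|v|$ on $\theta\overline\Omega$. Integration in $x$ gives $|\mathbf u|\le2M+2Rm(\theta)$ there. For $\theta<\theta'<1$, equation (3) and Cauchy's estimates for $v_x$ and $u_t$ give
$$\tfrac12m(\theta)^2\le\frac{m(\theta')}{R(\theta'-\theta)}+\frac{2M+m(\theta')}{\rho(\theta'-\theta)}+K(1+8M^2).$$
Put $\Lambda=1+M+1/R+1/\rho$. It follows that $m(\theta)\le\frac14m(\theta')+K'\Lambda/(\theta'-\theta)$. Iterating along $\theta_i=\theta+\frac12(1-2^{-i})(1-\theta)$ yields
$$m(\theta)\le K''\Lambda/(1-\theta),\tag{6}$$
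where $K''$ depends only on $K$. Another integration in $x$ gives $|\mathbf u|=O(1+|\log(1-\theta)|)$ on $\theta\overline\Omega$.

If $R=r_0$, the proposition follows from (6) and Cauchy's estimates in $x$. By convexity and the maximality of $R$, it therefore suffices to extend $u$ across every point $(t_0,x_0)\in\partial\Omega$. For $x_0=0$ this holds by assumption, so let $x_0\ne0$.

*Step 2: rescaling.* For $\delta\downarrow0$ put
$$t=t_0+\delta\tau,\qquad x=x_0+\delta\eta,\qquad V=\delta v,\qquad Y=\sqrt\delta\,\mathbf u.$$
By Step 1, on a fixed bidisc around $(\tau,\eta)=(0,-x_0)$ the functions $V$ are bounded and $Y\to0$ uniformly. Equation (3) becomes a polynomial system of the form
$$\partial_\eta Y=O(\sqrt\delta),\qquad \partial_\eta V=-V^2+O(\sqrt\delta)+\sqrt\delta\,\partial_\tau Y_0,$$
with error terms uniform for bounded $(Y,V)$. Pass to a subsequence along which $V$ converges locally uniformly.

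Suppose the limit is nonzero at some point $(\tau_1,\eta_1)$. Use (4) with $\gamma(t)=w(t,x_0+\delta\eta_1)$ and $\phi=(1-\sigma)^2$, in the unknowns $\eta,Y_0,\dots,Y_{n-3}$ and $\psi=\delta p$. Initially $\psi=V$. Since $\sqrt\delta\,\gamma\to0$ near $\tau_1$, the system differs from
$$\partial_\phi\eta=1/\psi,\qquad \partial_\phi Y_j=0,\qquad\partial_\phi\psi=0$$
by terms with coefficients $O(\sqrt\delta\,(1+\log^2\phi))$. By Lemma A, for small $\delta$ the solution reaches $\phi=0$ with $\psi\neq0$. Lemma 1(b) then gives a logarithmic singularity, which was excluded.

Hence the limit is zero. The zero solution of the limiting ODE exists along the whole segment from $\eta=-x_0$ to $\eta=0$. By Lemma A, $u$ continues holomorphically to $(t_0,x_0)$. ∎

## 3 Constrained Solutions

Throughout this section (2) is non-degenerate.

### 3.1 Solutions with a Logarithmic Singularity

**Proposition 2.** *A constrained solution with a logarithmic singularity is a travelling wave.*

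Fix such a solution $u$. Let $\Sigma$ be the set of data $d$ such that every polynomial in $u_0,u_1,\dots$ that vanishes on $u$ also vanishes on $u^d$. Let $J$ be the ideal of differential polynomials in $(c,y)$, with constant coefficients, that vanish on $\Sigma$.

By Lemma 1(c), $\Sigma$ is the zero set of $J$, and it is invariant under adding constants to $s$ and $h$. In particular, $\Sigma$ is closed under locally uniform limits. Moreover, if $d_0+\mu d_1\in\Sigma$ for infinitely many $\mu$, then this holds for all $\mu\in\mathbb C$.

We show that the velocities $c$ occurring in $\Sigma$ all satisfy one ODE. We then construct so many transformations of $\Sigma$ that this is possible only if $c$ and $y$ are constant.

**Lemma 2.** *The ideal $J$ contains a nonzero polynomial $Q(c,c',\dots,c^{(N)})$.*

*Proof.* Put $c_0=-w_t/v$ and $c_{i+1}=(\partial_t+c_0\partial_x)c_i$. By (2), these are polynomials in $1/v$ and the $u_j$. As $u$ is constrained, its $x$-derivatives generate a field of finite transcendence degree. Hence $Q(c_0,\dots,c_N)=0$ on $u$ for some $Q\ne0$. Clearing powers of $v$ shows that the same relation holds on $u^d$ for every $d\in\Sigma$.

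The operator $\partial_t+c_0\partial_x$ annihilates $w=h+\log\phi$. In the coordinates $(t,\phi)$ we therefore have $c_i=(\partial_t-h'\phi\partial_\phi)^{i+1}x$. By (5), this tends to $c^{(i)}$ as $\phi\downarrow0$. ∎

When $y$ is large, there is a second singularity close to the first. The next lemma computes its datum.

**Lemma 3 (Transition).** *Let $\Delta(a)\ne0$. There are holomorphic functions $\omega$ and $T$ of $(Y,\epsilon,\Gamma,E)$ near $(a,0,0,0)$, with values in $\mathbb C$ and $\mathbb C^{n-1}$, for which the following holds.*

*Let $s(t)$ and $Y(t,\epsilon)$ be holomorphic near $(t_0,0)$, with $Y(t_0,0)=a$ and $(s,Y/\epsilon)\in\Sigma$ for small $\epsilon\ne0$. Then $(s+\epsilon\tilde\omega,\,Y/\epsilon+\tilde T)\in\Sigma$ for small $\epsilon\neq0$, where $\tilde\omega,\tilde T$ are holomorphic near $(t_0,0)$ and*
$$(\tilde\omega,\tilde T)=(\omega,T)(Y,\epsilon,\epsilon c,\epsilon\partial_tY_0)+O(\epsilon^2).\tag{7}$$
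*If $c$ and $Y(\cdot,0)$ are constant, the error is $O(\epsilon^3)$. At $\epsilon=E=0$, with $b=b(Y)$ and $\Delta=\Delta(Y)$,*
$$\begin{aligned}\omega&=\pi i\,(\Delta-\Gamma Y_1)^{-1/2},&T&=\omega AY&&(n\ge3),\\ \omega&=\pi i\,(\Delta+\Gamma b+\Gamma^2/4)^{-1/2},&T&=-\omega\,(b+\Gamma/2)&&(n=2).\end{aligned}\tag{8}$$

*Proof.* Put $y=Y/\epsilon$. The datum $(s,y-e\log\epsilon)$ lies in $\Sigma$, and we continue the corresponding solution. Substitute
$$x=s+\epsilon\eta,\qquad \mathbf u=y+\zeta,\qquad \zeta_{n-2}=\log\phi,\qquad\psi=\partial_\eta\phi.$$
With $\Gamma=\epsilon c$ and $E=\epsilon\partial_tY_0$, equation (3) becomes
$$\begin{aligned}&\partial_\eta\zeta_j=Y_{j+1}+\epsilon\zeta_{j+1}\qquad(j\le n-3),\\ &\partial_\eta\psi+\epsilon B\psi+\epsilon^2C\phi=\phi\,(E-\Gamma\partial_\eta\zeta_0)+\epsilon^2\phi\,\partial_t\zeta_0.\end{aligned}\tag{9}$$
At $\phi=0$ we have $\eta=\zeta_0=\dots=\zeta_{n-3}=0$ and $\psi=1$. The expressions $\epsilon B$ and $\epsilon^2C$ are polynomials in $(Y,\epsilon,\zeta)$. At $\epsilon=0$ they equal $2b$ and $b^2-\Delta$.

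First omit the last term of (9). This leaves an ODE with parameters $(Y,\epsilon,\Gamma,E)$. At $(a,0,0,0)$ its solution is
$$\phi=e^{-b\eta}\sinh(\sqrt\Delta\,\eta)/\sqrt\Delta,\qquad \zeta_j=Y_{j+1}\eta\quad(j\le n-3).$$
We follow it from the zero $\eta=0$ to the zero $\eta=\pi i/\sqrt\Delta$ in three stages, each parametrized by $\sigma\in[0,1]$.

1. Use $\phi=\sigma^2\phi_1$ as the independent variable, for a small fixed $\phi_1>0$.
2. Prescribe $\partial_\sigma\eta$ so that $\eta$ avoids the zeros of $\phi$ and ends near the second zero. Let $\phi_2$ be the final value of $\phi$.
3. Use $\phi=(1-\sigma)^2\phi_2$, and carry $\log\phi_2$ as an extra unknown that is constant in $\sigma$.

Each stage is an ODE that is continuous in $\sigma$ and holomorphic in the unknowns and parameters. Define $\omega$ and $T$ as the final values of $\eta$ and $(\zeta_0,\dots,\zeta_{n-3},\log(-\psi))$. For $\epsilon=E=0$, the equation for $\phi$ is linear with constant coefficients, because $\phi\,\partial_\eta\zeta_0$ equals $Y_1\phi$ for $n\ge3$ and $\psi$ for $n=2$. Solving it gives (8), for a suitable branch of the logarithm.

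Now restore the last term. The derivative $\partial_t\zeta_0$ at fixed $\eta$ equals $\partial_t\zeta_0-\partial_\eta\zeta_0\,\partial_t\eta$ at fixed $\sigma$. So each stage has the form (A1) with $\mathcal H=O(\epsilon^2)$, and Lemma A gives (7) for the final values $\tilde\omega,\tilde T$. By Lemma 1(b), the continuation ends at a singularity with datum $(s+\epsilon\tilde\omega,y+\tilde T)$, up to a constant in the last component. Polynomial relations persist under continuation, so this datum lies in $\Sigma$.

For the improved error, replace $Y(t,\epsilon)$ in (9) by $Y(t,\mu)$ with an independent parameter $\mu$. The error in (7) is holomorphic and divisible by $\epsilon^2$. It vanishes at $\mu=0$, where nothing depends on $t$. It is therefore divisible by $\epsilon^2\mu$. ∎

Call a linear map $V(y,c)$ with values in $\mathbb C^{n-1}$ a *symmetry* if $J$ is preserved by the derivation that commutes with $d/dt$ and sends $y\mapsto V(y,c)$ and $c\mapsto0$. The symmetries form a finite-dimensional vector space.

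**Lemma 4.** *The set $\Sigma$ is invariant under all constant translations of $y$. For $n=2$, the map $V=c$ is a symmetry. For $n\ge3$ and every $a\in\mathbb C^{n-1}$, so is*
$$V_a=\Delta(a)Ay-(a^Tz)Aa,\qquad\text{where } z=Dy-\tfrac c2\,(0,1,0,\dots,0).$$

*Proof.* Let $W$ be the vector space of all $a$ such that translating $y$ by any multiple of $a$ preserves $\Sigma$. It contains $e$. Take $a\in W$ with $\Delta(a)\ne0$ and $(s,y)\in\Sigma$. Apply Lemma 3 with $Y=a+\epsilon y$, and then subtract $a/\epsilon$. This gives
$$(s+\epsilon\tilde\omega,\;y+\tilde T)\in\Sigma.\tag{10}$$
Letting $\epsilon\to0$ shows that translation by $\pi i\,\Delta(a)^{-1/2}Aa$ preserves $\Sigma$. So do its iterates, and hence $Aa\in W$. Since $\Delta(e)\neq0$, such vectors $a$ are dense in $W$, so $AW\subset W$. The vectors $e,Ae,\dots,A^{n-2}e$ form a basis. Thus $W=\mathbb C^{n-1}$.

Now subtract the constants $\epsilon\,\omega(a,\epsilon,0,0)$ and $T(a,\epsilon,0,0)$ from (10). By (7), we obtain a curve in $\Sigma$ of the form
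$$(s,\;y+\epsilon V)+O(\epsilon^2),\qquad V=\partial_YT\,y+\partial_\Gamma T\,c,$$
with the derivatives taken at $(a,0,0,0)$. Differentiating the elements of $J$ along this curve shows that $V$ is a symmetry.

For $n=2$, formula (8) gives $V=\frac{\pi i}2\chi(0)a^2\Delta(a)^{-3/2}c$, a nonzero multiple of $c$. For $n\ge3$, it gives $V=\pi i\,\Delta(a)^{-3/2}V_a$. The case $\Delta(a)=0$ follows by continuity of $a\mapsto V_a$. ∎

**Lemma 5.** *Let $\lambda(y,c)\,m$ be a symmetry, where $\lambda$ is a linear form and $m$ is a vector with $\Delta(m)\ne0$. Then $\lambda(y(t),c(t))$ is constant in $t$ for every datum in $\Sigma$.*

*Proof.* The flow of the symmetry is $y\mapsto y+\nu(\theta)\lambda(y,c)m$, where $\nu'=1+\lambda(m,0)\nu$ and $\nu(0)=0$. Along a flow line starting in $\Sigma$, every element of $J$ has zero Taylor series in $\theta$. So the flow preserves $\Sigma$. As $\nu(\theta)$ is nonconstant, the map $y\mapsto y+\nu\lambda(y,c)m$ preserves $\Sigma$ for every $\nu\in\mathbb C$.

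Suppose that the set $\Sigma^*\subset\Sigma$ of data with nonconstant $\lambda$ is nonempty. By Lemma 2, we can choose a nonzero polynomial $Q(c,c',\dots)$ of least total degree that vanishes on $\Sigma^*$. By minimality, there is a datum $(s,y)\in\Sigma^*$ on which some $\partial Q/\partial c^{(j)}$ does not vanish identically. Let $t_0$ be its base point, and put $l(t)=\lambda(y(t),c(t))$.

For $\mu\ne-l(t_0)$, put $Y=(l+\mu)m+\epsilon y$. Then $(s,Y/\epsilon)\in\Sigma$ by the first paragraph and Lemma 4. Lemma 3 yields data in $\Sigma$ with
$$\tilde c=c-\epsilon\omega_0\frac{l'}{(l+\mu)^2}+O(\epsilon^2),\qquad \tilde y=y+\frac{l+\mu}\epsilon\,m+\omega_0Am+O(\epsilon),$$
where $\omega_0=\pm\pi i\,\Delta(m)^{-1/2}$. These data lie in $\Sigma^*$ for small $\epsilon\ne0$, because
$$\lambda(\tilde y,\tilde c)'=(1+\lambda(m,0)/\epsilon)\,l'+O(\epsilon).$$
Hence $Q[\tilde c]=0$. Differentiating at $\epsilon=0$ shows that all the functions $\varphi=l'/(l+\mu)^2$ solve the same nontrivial linear ODE
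$$\sum_j\frac{\partial Q}{\partial c^{(j)}}[c]\;\varphi^{(j)}=0.$$
Since $l$ is nonconstant, these functions are linearly independent for distinct $\mu$. This is a contradiction. ∎

*Proof of Proposition 2.* We show that $c$ and $y$ are constant for every $d\in\Sigma$. Lemma 1(a) then shows that $u^d$ depends only on $x-ct$, and the same follows for $u$ by continuation.

Let $n\ge3$. If $\Delta(a)=0$, then $V_a=-(a^Tz)Aa$. If also $\Delta(Aa)\ne0$, Lemma 5 shows that $a^Tz$ is constant. By coprimality, such vectors $a$ are dense in the cone $\{\Delta=0\}$. This cone spans $\mathbb C^{n-1}$ because $D$ is invertible. So the components of $z'$ belong to $J$. Applying to them a symmetry $V_a$ with $\Delta(a)\ne0$ gives $DAy'=0$ on $\Sigma$. Thus $y'=0$, and then $z'=0$ gives $c'=0$.

Let $n=2$. By Lemmas 4 and 5, $s''=0$ for every datum in $\Sigma$. Take $(s,h)\in\Sigma$ and apply Lemma 3 with $Y=1+\epsilon h$. It follows that
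$$\tilde\omega=\omega(1+\epsilon h,\epsilon,\epsilon c,\epsilon^2h')+O(\epsilon^3)$$
is affine in $t$ for all small $\epsilon$. By (8), $\omega(Y,0,0,0)=\omega_0/Y$ with $\omega_0\ne0$. The coefficient of $\epsilon$ in $\tilde\omega$ is $-\omega_0h$ plus a constant, so $h$ is affine. The coefficient of $\epsilon^2$ is $\omega_0h^2$ plus a linear combination of $1,h,h'$, so $h^2$ is affine too. Therefore $h$ is constant. ∎

### 3.2 Solutions without Logarithmic Singularities

**Proposition 3.** *A constrained solution that is not a travelling wave satisfies a nontrivial linear ODE in $x$ with constant coefficients.*

*Proof.* We may assume $u_x\not\equiv0$. Let $P(u_0,\dots,u_N)=0$ be an irreducible relation of least order. Then $S=\partial P/\partial u_N$ does not vanish identically on $u$. The functions $u_0,\dots,u_N,1/S$ generate the coordinate ring $\mathcal R$ of the smooth irreducible variety
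$$X=\{P=0,\ S\xi_{N+1}=1\}\subset\mathbb C^{N+2}.$$
Differentiating $P=0$ shows that $\mathcal R$ is closed under $\partial_x$. By (2), it is closed under $\partial_t$.

These two derivations are commuting polynomial vector fields on $X$. Their flows assign to each $\xi\in X$ a constrained solution $u^\xi$ whose $j$-th $x$-derivative at the origin is the value of $u_j\in\mathcal R$ at $\xi$. Since the fields are polynomial, there are constants $K,\nu$ such that the flows exist and stay within distance $1$ of $\xi$ for $|t|,|x|\le2\rho$, where $1/\rho=K(1+|\xi|)^\nu$. After enlarging $K$ and $\nu$, we also have $|\mathbf u^\xi|\le K(1+|\xi|)^\nu$ there.

As $u_t/u_x$ is nonconstant, one of $u_xu_{tt}-u_tu_{xt}$ and $u_xu_{xt}-u_tu_{xx}$ is a nonzero element of $\mathcal R$. Outside its zero set, $u^\xi$ is not a travelling wave. By Proposition 2, it then has no logarithmic singularity. Proposition 1 gives
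$$|u_j(\xi)|\le K_j'(1+|\xi|)^\nu$$
on a dense subset of $X$, and hence on $X$. The exponent $\nu$ does not depend on $j$.

The elements of $\mathcal R$ that are $O((1+|\xi|)^\nu)$ form a finite-dimensional space. To see this, choose a generic linear projection $\pi:X\to\mathbb C^N$. It is finite and satisfies $|\xi|=O(1+|\pi\xi|)$. Choose $\beta_1,\dots,\beta_r\in\mathcal R$ forming a basis of the function field of $X$ over that of $\mathbb C^N$. The map $\varphi\mapsto(\operatorname{Tr}(\varphi\beta_i))_i$ is injective, and it sends our space into tuples of polynomials of bounded degree.

Thus $u_0,u_1,\dots$ are linearly dependent over $\mathbb C$. ∎

### 3.3 Exponential Polynomials

*Proof of Theorem 2.* The first assertion follows from Proposition 3.

For the second, let $u=\sum_{k\in\mathcal S}P_k(t,x)e^{kx}$ with all $P_k\not\equiv0$. Identify the $\mathbb Q$-span of $\mathcal S$ with $\mathbb Q^r\subset\mathbb R^r$, and let $\Pi$ be the convex hull of $\mathcal S\cup\{0\}$. By (2), all exponents occurring in $q[u]$ lie in $\Pi$.

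Let $k\ne0$ be a vertex of $\Pi$. Then $2k\notin\Pi$, and $k+k$ is the only way to write $2k$ as a sum of two elements of $\mathcal S$. Hence
$$0=e^{-2kx}q[P_ke^{kx}]=\chi(k)P_k^2+\chi'(k)P_k\,\partial_xP_k+\cdots,$$
where the omitted terms have degree at most $2\deg_xP_k-2$ in $x$. So $\chi(k)=0$. Since this root is simple, $\deg_xP_k=0$.

Let $[k,l]$ be an edge of $\Pi$. Then $l$ is a root of $\chi$ or $0$. By non-resonance, $0$ is not an interior point of the edge. Let $k'\ne k$ be the point of $\mathcal S\cup\{0\}$ on the edge that is nearest to $k$. It equals $(1-\theta)k+\theta l$ for some $\theta\in\mathbb Q\cap(0,1]$.

Suppose $k'\ne0$. We claim that $k+k'\notin\Pi$. Otherwise $0$ and $k+k'$ would both lie on the edge, since their midpoint does. This would force $l=0$ and $k+k'=(2-\theta)k$ with $\theta<1$, which is not on the edge. Also, by the choice of $k'$, the only elements of $\mathcal S$ with sum $k+k'$ are $k$ and $k'$. The leading coefficient of $e^{(k+k')x}$ in $q[u]$ now gives $\chi(k,k')=0$, contrary to non-resonance.

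Therefore every edge at $k$ ends at $0$ and has no element of $\mathcal S$ in its interior. It follows that $\Pi=[0,k]$ and $u=P_0+\beta(t)e^{kx}$. If $\Pi$ has no nonzero vertex, the same formula holds with $\beta=0$. In both cases $P_0$ itself solves (2), and $\chi(0)\ne0$ forces $P_0$ to be independent of $x$. ∎

## 4 Uniqueness of PDEs

We return to real smooth solutions and first reduce closed-form relations to polynomial ones.

**Lemma 6.** *Let $u\in C^\infty(U)$ solve (2), and put $g=(t,x,u_0,\dots,u_N)$. Suppose $H(g)=0$ on $U$ for a closed-form function $H\ne0$. Then every nonempty open subset of $U$ contains a disc on which $u$ is analytic and constrained.*

*Proof.* Replace $U$ by the given subset and use induction on $N$. For $N=-1$ the hypothesis cannot hold, since $H(t,x)$ is analytic and nonzero.

Suppose first that $(\partial_{u_N}^iH)(g)\equiv0$ for all $i$. Shrink $U$ so that $g(U)$ lies in a box inside the domain of $H$. Then $H(t,x,u_0,\dots,u_{N-1},a)=0$ on $U$ for all $a$ in an interval. For some such $a$, the function $H(\cdot,a)$ is nonzero. It is closed-form, so the induction hypothesis applies.

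Otherwise, replace $H$ by one of its derivatives and shrink $U$, so that $H(g)=0$ while $S=\partial_{u_N}H$ has no zero on $g(U)$. Let $\mathcal R$ be the ring generated by the coordinates, the partial derivatives of $H$, and $1/S$. It is closed under differentiation and has finite transcendence degree.

Differentiating $H(g)=0$ in $x$ expresses $u_{N+1}$ as an element of $\mathcal R$ evaluated at $g$. The same follows for every $u_j$, and by (2) for every $\partial_tu_j$. So the $u_j$ are algebraically dependent. Moreover, $g$ solves an analytic ODE in $x$ and another in $t$, and is therefore analytic. ∎

*Proof of Theorem 1.* The implications (4)⇒(3) and (1)⇒(2) are immediate.

"(3)⇒(1)" A nontrivial relation $\mu_1u_t+\mu_2u_x+\mu_3u_{xx}=0$ allows us to add $\mu_1F+\mu_2u_1+\mu_3u_2$ to $F$. This polynomial is nonzero because $F$ is nonlinear.

"(2)⇒(4)" Suppose $G\ne F$. Apply Lemma 6 to $G-F$, and then Theorem 2. Every nonempty open subset of $U$ then contains a disc on which one of the relations in statement (2) holds. We must show that a single relation holds on all of $U$.

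For $\mathbf p\in U$, let $\mathcal N(\mathbf p)\subset\mathbb C^3$ consist of those $\mu$ for which $\mu_1u_t+\mu_2u_x+\mu_3u_{xx}$ has zero Taylor series at $\mathbf p$. The set where $\dim\mathcal N$ is minimal is open. Let $U_0$ be one of its components. Over $U_0$ the spaces $\mathcal N$ form a smooth subbundle. Differentiating its defining equations shows that derivatives of sections are sections, so $\mathcal N$ is constant on $U_0$. Thus one of the relations holds throughout $U_0$.

In the travelling wave case put $\mathbf j=(u_0,\dots,u_{n-1})$, and in the exponential case put $\mathbf j=(u_0,u_1)$. On $U_0$, the PDE and the relation amount to two commuting polynomial ODEs for $\mathbf j$, one in $x$ and one in $t$. In the exponential case this uses $\chi(k)=0$.

If $U_0\ne U$, there is a segment in $U$ that lies in $U_0$ except for its endpoint $\mathbf p$. Let $\tilde u$ be the analytic solution of the two ODEs with the value $\mathbf j(\mathbf p)$ at $\mathbf p$. By ODE uniqueness along the segment, $u$ and $\tilde u$ have the same germs at its points near $\mathbf p$. They therefore have the same Taylor series at $\mathbf p$. For an analytic function $\mathcal N$ is locally constant, so $\dim\mathcal N(\mathbf p)$ is minimal and $\mathbf p\in U_0$. This contradiction shows that $U_0=U$. ∎

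## 5 Algorithm and Examples

Theorem 1 reduces uniqueness to the rank computation FRanCo of [18], applied to three features.

**Corollary 1.** *Under the hypotheses of Theorem 1, the equation is unique among all closed-form equations if and only if there are three points of $U$ at which the rows $(u_t,u_x,u_{xx})$ form an invertible matrix. If such a matrix is measured with error at most $\delta$ in the spectral norm, a least singular value above $\delta$ certifies uniqueness.*

*Proof.* Three functions are linearly independent exactly when their evaluation vectors span $\mathbb R^3$. A perturbation of norm at most $\delta$ changes singular values by at most $\delta$. ∎

### 5.1 Uniqueness

Let $u$ be the smooth periodic solution of (1) with $u(0,x)=\sin x$. At $t=0$ the three features are $\cos2x+\frac12\sin2x$, $\cos x$ and $-\sin x$, which are linearly independent. Hence $u$ determines (1) among all closed-form equations on every strip $0<t<T$ on which it exists.

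### 5.2 Non-Uniqueness

Non-resonance cannot be dropped. The equation $u_t=u_{xx}+u_x^2+u^2$ is non-degenerate, but $\chi$ has the roots $\pm i$. It has solutions $\alpha(t)+\beta(t)\cos x$ [6] that pass the three-feature test and satisfy $u_3+u_1=0$.

Non-degeneracy cannot be dropped from Theorem 2. The function $\log(x^2+2t)$ solves $u_t=u_{xx}+u_x^2$ and satisfies $u_3+3u_1u_2+u_1^3=0$. It is neither a travelling wave nor an exponential polynomial.

Finally, closed-form functions cannot be replaced by all analytic functions. If $u$ is analytic, then $u_0-u(t,x)$ can be added to $F$, as observed for ODEs in [18].

## 6 Conclusion

For almost every semilinear quadratic evolution equation in one space dimension, the two mechanisms of Example 1 account for all failures of identifiability. Once a solution avoids them, enlarging the search space by higher derivatives, higher degrees or special functions creates no ambiguity in exact data.

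The result concerns uniqueness and gives no stability estimate for the recovered formula. It also requires the term $(\partial_x^{n-1}u)^2$, however small its coefficient. The KdV, Burgers and Kuramoto–Sivashinsky equations lack this term and belong to the excluded null set. For KdV the conclusion is false, since multisolitons are constrained. Nonlinearities of higher degree and several space dimensions are not covered by our proof.

## A Cauchy–Kovalevskaya Theory

We use systems
$$\partial_\sigma Z=\mathcal G(\sigma,t,Z)+\mathcal H(\sigma,t,Z)\,\partial_tZ,\qquad0\le\sigma\le1,\tag{A1}$$
whose coefficients are continuous, and holomorphic in $(t,Z)$. Solutions are $C^1$ in $\sigma$ and holomorphic in $t$. The following is the Cauchy–Kovalevskaya theorem with continuous dependence on the evolution variable, after rescaling $\sigma$.

**Theorem A** ([14, 15]). *Solutions of (A1) are determined by their initial values. For each $r>0$ and each dimension there are $\kappa,K>0$ with the following property. If $|\mathcal G|,|\mathcal H|\le\mu\le\kappa$ for $|t|,|Z|<r$, then the solution with $Z(0,t)=0$ exists on $[0,1]\times\{|t|<r/2\}$ and satisfies $|Z|\le K\mu$. It depends holomorphically on holomorphic parameters.*

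Where the coefficients are also holomorphic in $\sigma$, the solution is holomorphic in $\sigma$, by the classical theorem and uniqueness. Solving (A1) along a path in $x$ or in $\phi\neq0$ is therefore analytic continuation.

**Lemma A.** *Suppose that, for $t=t_0$, the ODE $\partial_\sigma Z=\mathcal G_0$ has a solution on $[0,1]$ with initial value $Z^0(t_0)$. Let $\mathcal G_\epsilon\to\mathcal G_0$ and $\mathcal H_\epsilon\to0$ uniformly near its graph, and let holomorphic initial values $Z^\epsilon$ converge to $Z^0$ uniformly near $t_0$. Then, for small $\epsilon$, (A1) has a solution on $[0,1]$ for $t$ in a fixed disc around $t_0$. It differs by $O(\sup|\mathcal H_\epsilon|)$ from the solution of $\partial_\sigma Z=\mathcal G_\epsilon$ with the same initial value, and it depends holomorphically on holomorphic parameters.*

*Proof.* Let $\Phi_\epsilon(\sigma,t,\cdot)$ be the flow of $\partial_\sigma Z=\mathcal G_\epsilon$. For small $\epsilon$ it is defined on a fixed neighbourhood of $(t_0,Z^0(t_0))$, with uniformly bounded derivatives and inverse Jacobian. Substitute $Z=\Phi_\epsilon(\sigma,t,Z^\epsilon+\tilde Z)$. Then $\tilde Z(0,t)=0$ and
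$$\partial_\sigma\tilde Z=(\partial_Z\Phi_\epsilon)^{-1}\mathcal H_\epsilon\big(\partial_t\Phi_\epsilon+\partial_Z\Phi_\epsilon\,(\partial_tZ^\epsilon+\partial_t\tilde Z)\big).$$
All coefficients are $O(\sup|\mathcal H_\epsilon|)$, so Theorem A applies. ∎

## B Genericity

**Lemma B.** *For each $n\ge2$, the degenerate equations lie in a proper algebraic subset of the coefficient space, and the resonant ones lie in a countable union of such subsets. Both sets therefore have measure zero, also among real equations.*

*Proof.* Non-degeneracy is a Zariski-open condition. For $n=2$ it holds for (1). For $n\ge3$ it holds for $\Delta(y)=\sum_jy_j^2$ and $b(y)=2y_0$, since then $\Delta(Ay)=\Delta(y)+3y_0^2$.

The polynomial $\chi(k)$ is monic. By taking products over its roots, each of the countably many resonance conditions implies a polynomial equation in the $q_{ij}$, and a non-resonant equation satisfies none of these. It therefore suffices to find one non-resonant equation.

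Every monic polynomial of degree $2n-2$ occurs as $\chi(k)$. Choose one with distinct positive roots. For $n=2$ we have $\chi(k,l)=\frac12\chi'(k)(l-k)$ at each root $k$, so the equation is non-resonant. For $n\ge3$, add $2\tau(u_0u_2-u_1^2)$ to $q$. This leaves $\chi(k)$ unchanged and adds $\tau(k-l)^2$ to $\chi(k,l)$. The equation is then non-resonant for all but countably many $\tau$. ∎
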